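# From neuron pairs to whole layers: the Chvátal rank of activation regions in binarized neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An activation region of a layer of a binarized neural network is the set of binary inputs on which its neurons take prescribed outputs. For two neurons, Lubczyk and Neto obtained the convex hull of a region by adding at most one rounding cut to its natural relaxation. We ask how many rounds of Chvátal–Gomory cuts are needed for $m$ neurons with weights $\pm1$. For three neurons the cuts of the three pairs suffice, while for four neurons one round may fail. In general the worst case, over any number of inputs, is $m^{m/2}$ rounds up to a factor $2^{O(m)}$. The lower bound uses about $m^{m/2}$ inputs. With high probability it holds for every region of a random layer with at least $4^m m^{m/2}$ inputs. The upper bound comes from an estimate for 0/1 programs that does not depend on the number of variables.

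**Keywords:** Binarized neural network · Cutting-plane · Chvátal rank

## 1 Introduction

Integer programming methods for verifying binarized neural networks (BNNs) rely on tight relaxations of small groups of neurons. A natural way to build one is to fix the outputs of the group, describe the convex hull of the inputs that produce them, and combine the pieces by disjunctive programming. For one neuron each piece is already integral [11]. For two neurons one parity cut per piece is enough, however many inputs there are [14, Proposition 1]. This suggests that the amount of rounding a layer needs is governed by its number of neurons alone. We show that this is true and determine the growth rate. Our contributions are

- a complete description of the pieces for three neurons, and an example showing that one round of cuts is not enough for four,
- lower and upper bounds of the form $m^{m/2}2^{\pm O(m)}$ on the largest Chvátal rank of a piece for $m$ neurons,
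- a bound on the Chvátal rank of any 0/1 program with integer data that is polynomial in the numbers of rows and of distinct columns, and nearly linear in the largest subdeterminant.

Section 2 states the problem and the main theorem, and reviews earlier work. Section 3 treats up to four neurons. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 concludes.

## 2 Chvátal rank of activation regions

### 2.1 Description of activation regions

Let $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. As in [14], a layer is a matrix $W\in\mathbb B^{m\times n}$ with $n$ even. On input $y\in\mathbb B^n$, neuron $j$ outputs $1$ if $W_jy\ge0$ and $-1$ otherwise. The *activation region* of $t\in\mathbb B^m$ is the set of inputs with output $t$. Its natural relaxation consists of $y\in[-1,1]^n$, the inequality $W_jy\ge0$ when $t_j=1$, and the inequality $W_jy\le-2$ when $t_j=-1$.

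In the variables $x=(\mathbf 1+y)/2$ this relaxation is
$$P(A,b)=\{x\in[0,1]^n: Ax\ge b\},$$
where $A=\operatorname{diag}(t)W$ and $b=\frac12A\mathbf 1+\frac12(\mathbf 1-t)\in\mathbb Z^m$. We write $s_j=A_jx-b_j$ for the slack of row $j$. The *rank of a region* is the Chvátal rank of this polytope.

Conversely, every $P(A,b)$ with $A\in\mathbb B^{m\times n}$, $b\in\mathbb Z^m$ and $n$ arbitrary is a face of such a relaxation. Indeed, row $j$ reads $A_jy+(A_j\mathbf 1-2b_j)\ge0$. These biases have the parity of $n$, so they can be produced by extra inputs fixed to $1$, with an even total number of inputs.

### 2.2 Chvátal rank problem

For a rational polyhedron $Q\subseteq\mathbb R^d$, let $Q_I$ be the convex hull of its integer points. Its closure $Q'$ is the set of points $u$ with $c^\top u\le\lfloor\max_Qc^\top u\rfloor$ for all $c\in\mathbb Z^d$. It is again a rational polyhedron. The *Chvátal rank* $\operatorname{rk}Q$ is the least $k$ for which the $k$-th iterate $Q^{(k)}$ equals $Q_I$.

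An affine map is *integral* if its coefficients and constant terms are integers. We use three standard facts (see [18, Chapter 23]).

- **(F1)** If $F$ is a face of $Q$, then $F^{(k)}=Q^{(k)}\cap F$. In particular $\operatorname{rk}F\le\operatorname{rk}Q$.
- **(F2)** If an integral affine map sends $Q$ into $R$, then it sends $Q^{(k)}$ into $R^{(k)}$.
- **(F3)** Let $g$ be an integral affine function with $g\ge-1$ on $Q$. If the $k$-th closure of the face $Q\cap\{g=-1\}$ is empty, then $g\ge0$ on $Q^{(k+1)}$.

Let $r(m)$ be the supremum of the ranks of all regions of all layers with $m$ neurons. By (F1), it is also the supremum of $\operatorname{rk}P(A,b)$ over all $n$, $A\in\mathbb B^{m\times n}$ and $b\in\mathbb Z^m$. Repeating a row shows that $r$ is nondecreasing.

**Theorem 1.** *We have $r(1)=0$, $r(2)=r(3)=1$ and $r(4)\ge2$. Moreover $r(m)$ is finite for every $m$, and*
$$m^{m/2}\,2^{-(2+o(1))m}\ \le\ r(m)\ \le\ m^{m/2}\,2^{(7+o(1))m}. \tag{1}$$

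### 2.3 Related work

Han and Gómez [11] described the convex hull of the graph of one neuron, and Kim and Luedtke [12] extended this to biases and zero weights. Lubczyk and Neto [14] described the four regions of a pair. Their result is the closest to ours and prompted the question studied here.

The general bounds on the Chvátal rank that we know of all grow with the dimension. In $[0,1]^n$, Eisenbrand and Schulz [10] proved $O(n^2\log n)$ and Del Pia [9] recently proved $O(n^2)$, matching a lower bound of Rothvoß and Sanità [17]. In $\mathbb R^d$, Cook, Coullard and Turán [7] bounded the rank of polyhedra without integer points by $d^{O(d)}$. The argument of Cook, Gerards, Schrijver and Tardos [8] gives $d^{O(d)}\Delta^{d+1}$ when all subdeterminants are at most $\Delta$ in absolute value. For the stronger split cuts, Bhardwaj and Narayanan [4] proved a bound polynomial in the encoding length.

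A layer has at most $2^m$ distinct columns, but merging equal columns loses information. For the constraint $x_1+x_2=2x_3$, the point $(1,0,\frac12)$ is outside the integer hull, although $(x_1+x_2,x_3)$ lies in the hull of the merged system. Handling the individual inputs is the main difficulty of the upper bound.

Several ideas below are borrowed. Halving an objective and lowering its bound one unit at a time come from [6,10], and induction on the faces of the cube from [5,10]. The role of Diophantine approximation was identified in [17], and [9] also selects a well approximated multiple of the objective at each scale. The half-integral points of Section 4 follow [6], and reducing coefficients digit by digit is a known device [13].

## 3 Layers with at most four neurons

Let $A\in\mathbb B^{m\times n}$. The sum of two rows of $A$ has even entries. Hence, whenever $b_i+b_j$ is odd, the *pair cut*
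$$s_i+s_j\ge1 \tag{2}$$
is valid for $P(A,b)'$. This is the cut of [14, Proposition 1].

**Proposition 1.** *For $m\le3$, the integer hull of $P(A,b)$ is obtained by adding the pair cuts.*

*Proof.* By repeating rows we may assume $m=3$. Replacing $x_i$ by $1-x_i$ negates a column and preserves the cuts, so we may assume that each column has at most one negative entry. Let $u_0$ be the sum of the variables whose column is $\mathbf 1$, and $u_j$ the sum of those whose column is negative in row $j$. For $\{i,j,l\}=[3]$,
$$s_i+s_j=2(u_0+u_l)-b_i-b_j,\qquad s_i-s_j=2(u_j-u_i)-b_i+b_j. \tag{3}$$

Call an equation *simple* if it sets a variable, a sum $u_0+u_l$ or a difference $u_j-u_i$ to an integer. Simple equations form a totally unimodular system: after negating the columns of $u_0$, their matrix is an arc–node incidence matrix with repeated columns, together with unit rows.

Let $x$ be a vertex of the strengthened polytope. Its tight bounds and tight cuts are simple. Call $j\ne i$ a *partner* of $i$ if $s_j(x)$ is an integer congruent to $b_i+b_j$ modulo 2.

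- *Case 1: every $i$ with $s_i(x)=0$ has a partner.* By (3), each equation $s_i=0$ then follows from two simple equations satisfied by $x$. So $x$ is determined by simple equations and is integral.
- *Case 2: some $i$ with $s_i(x)=0$ has no partner.* No other $s_j(x)$ vanishes, since (2) would make $b_i+b_j$ even and $j$ a partner. No cut involving $i$ is tight, since it would also give a partner. Suppose that the cut on $\{j,l\}$ is tight. One of the two indices, say $j$, has $b_i+b_j$ odd. Then $s_j(x)\ge1$, so $s_j(x)=1$ and $j$ is a partner, a contradiction. Thus $x$ is determined by one $\pm1$ equation and bounds, and is integral. □

The constraint $\|y-z\|_1\le\epsilon$ around an input $z\in\mathbb B^n$ is a $\pm1$ inequality, with an integer right-hand side after rounding. Proposition 1 therefore also describes the regions of a first-layer pair *inside the perturbation ball*. Disjunctive programming [2] turns this into an ideal extended formulation with four pieces.

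One row gives an integral polytope, while $x_1+x_2\ge1$, $x_1-x_2\ge0$ has the vertex $(\frac12,\frac12)$. So $r(1)=0$ and $r(2)=r(3)=1$.

**Proposition 2.** *We have $r(4)\ge2$.*

*Proof.* Let $P\subseteq[0,1]^4$ be defined by
$$\begin{aligned}x_1+x_2+x_3+x_4&\ge2, & x_1+x_2-x_3-x_4&\ge-1,\\ x_1-x_2+x_3-x_4&\ge-1, & x_1-x_2-x_3+x_4&\ge-1.\end{aligned}$$
The only integer point with $x_1=0$ is $(0,1,1,1)$. Hence $2x_1+x_2+x_3+x_4\ge3$ is valid for $P_I$, and $w=\frac12\mathbf 1\notin P_I$.

The polytope $P$ contains $w$ and $w+\frac12(e_i-e_j)$ for all $i\ne j$. Let $c\in\mathbb Z^4$. If its entries are all equal, then $c^\top w$ is an integer. Otherwise $\max_Pc^\top x\ge c^\top w+\frac12$, and $c^\top w\in\frac12\mathbb Z$. In both cases $w$ satisfies the cut given by $c$, so $w\in P'$. □

## 4 Lower bound

### 4.1 Rewriting a system with binarized weights

Say that $\tilde P\subseteq[0,1]^{n+n'}$ *lifts* $P\subseteq[0,1]^n$ if two conditions hold:

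- the integer points of $\tilde P$ project into $P$;
- some integral affine map $x\mapsto(x,\Phi(x))$ sends $P$ into $\tilde P$.

Lifts compose. By (F2), a point of $P^{(k)}\setminus P_I$ is sent into $\tilde P^{(k)}\setminus\tilde P_I$, so $\operatorname{rk}\tilde P\ge\operatorname{rk}P$.

**Lemma 1.** *Let $P\subseteq[0,1]^n$ be nonempty and defined by $Cx=\beta$, with $C\in\{0,1\}^{k\times n}$, and by two inequalities with coefficients in $\{0,\pm1\}$. Assume that the right-hand sides are integers of size $O(n)$. Then $P$ is lifted by some $P(A,b)$ with entries $\pm1$, at most $k+4\log_2k+8$ rows, and $O(kn)$ columns. The entries of $b$ are $O(kn)$.*

*Proof.* We apply three lifts.

First, let $\kappa$ be the vector of column sums of $C$. The equations are equivalent to $Cx\ge\beta$ and $\kappa^\top x\le\mathbf 1^\top\beta$. Put $h=\lfloor\log_2k\rfloor$, $\kappa_i=\lfloor\kappa/2^i\rfloor$ and $\rho_i=\kappa_i-2\kappa_{i+1}\in\{0,1\}^n$. For $i\in[h]$, add two blocks of $\mathbf 1^\top\kappa_i$ variables, with sums $\alpha_i$ and $\alpha_i'$. Set $\alpha_{h+1}=\alpha'_{h+1}=0$. Replace $\kappa^\top x\le\mathbf 1^\top\beta$ by
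$$\rho_0^\top x+\alpha_1+\alpha_1'\le\mathbf 1^\top\beta,\qquad \alpha_i'\ge\alpha_i\ge\rho_i^\top x+\alpha_{i+1}+\alpha_{i+1}'\quad(i\in[h]).$$
These imply $\alpha_i\ge\kappa_i^\top x$, and hence the replaced inequality. The map $\Phi$ fills both blocks with $(\kappa_i)_l$ copies of each $x_l$.

Apart from $Cx\ge\beta$, there are now $2h+3$ inequalities. In the current variables, each has the form $a_+^\top x-a_-^\top x\ge\beta_0$ with $a_\pm$ disjointly supported 0/1 vectors. For each one, add a block of $\mathbf 1^\top a_-$ variables with sum $\alpha$, and replace the inequality by
$$a_+^\top x+\alpha\ge\beta_0+\mathbf 1^\top a_-,\qquad a_-^\top x+\alpha\le\mathbf 1^\top a_-.$$
Here $\Phi$ fills the block with the values $1-x_l$ for $l$ in the support of $a_-$.

All $k+4h+6$ inequalities now have 0/1 coefficients, in $n_0=O(kn)$ variables. Finally add $\bar x\in[0,1]^{n_0}$, with $\Phi(x)=\mathbf 1-x$, and two rows expressing
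$$\mathbf 1^\top x+\mathbf 1^\top\bar x=n_0. \tag{4}$$
Given (4), the inequality $a^\top x\ge\beta_0$ is equivalent to $(2a-\mathbf 1)^\top x-\mathbf 1^\top\bar x\ge2\beta_0-n_0$, which has coefficients $\pm1$. The same applies to "$\le$". □

### 4.2 A region of large rank

Alon and Vu [1] proved that there are invertible matrices $B\in\{0,1\}^{k\times k}$ whose inverse has an entry of absolute value at least $k^{k/2}2^{-(2+o(1))k}$.

**Proposition 3.** *The lower bound in (1) holds. It is reached by a polytope $P(A^*,b^*)$ whose number of columns and right-hand sides are $O(m^{2+m/2})$.*

*Proof.* Let $k$ be the largest integer with $k+4\log_2k+8\le m$. Take $B$ as above, with its large entry in column $j$ of $B^{-1}$. The kernel of $(B\mid e_j)$ is spanned by a primitive integer vector $g$ whose last entry is nonzero. So $N=\|g\|_1$ satisfies
$$k^{k/2}2^{-(2+o(1))k}\le N\le(k+1)k^{k/2},$$
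the upper bound coming from Cramer's rule and Hadamard's inequality.

Form $C\in\{0,1\}^{k\times N}$ by repeating column $l$ of $(B\mid e_j)$ exactly $|g_l|$ times. Let $x^*$ be the indicator vector of the copies with $g_l<0$. For $x\in\{0,1\}^N$, the sum of $x-x^*$ over the copies of column $l$ lies between $0$ and $g_l$. Since $g$ is primitive, the only 0/1 solutions of $Cx=Cx^*$ are $x^*$ and $\mathbf 1-x^*$.

On the cube, $\delta(x)=\|x-x^*\|_1$ is affine with coefficients $\pm1$. Put $h=\lfloor N/2\rfloor$, and let $P$ be the set of $(x,v)\in[0,1]^N\times[0,1]^{2h-1}$ with
$$Cx=Cx^*,\qquad\mathbf 1^\top v\le h-1+\delta(x),\qquad\mathbf 1^\top v\le h-1+N-\delta(x).$$
Its integer points satisfy $\mathbf 1^\top v\le h-1$, so the center of the cube is not in $P_I$.

We claim that for $0\le i\le h$, the closure $P^{(i)}$ contains every point $w=(\frac12\mathbf 1,v)$ where $v\in\{0,\frac12,1\}^{2h-1}$ has at most $h-i$ ones. This holds for $i=0$ because $\delta(\frac12\mathbf 1)\ge h$. Let $i\ge1$ and consider an integer objective. Its value at $w$ is in $\frac12\mathbb Z$.

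- *Case 1: it has a nonzero coefficient on some $v_l=\frac12$.* Moving $v_l$ to $0$ or to $1$ gives a point of $P^{(i-1)}$ whose value is larger by at least $\frac12$.
- *Case 2: it has no such coefficient.* Its value at $w$ is then the average of its values at $(x^*,\lfloor v\rfloor)$ and $(\mathbf 1-x^*,\lfloor v\rfloor)$, which are integer points of $P$.

In both cases $w$ satisfies the corresponding cut, which proves the claim.

Taking $i=h$ gives $\operatorname{rk}P>N/2$. Apply Lemma 1 and repeat a row if necessary. Since $k=m-O(\log m)$, the result follows. □

### 4.3 Random layers

**Proposition 4.** *Let $n\ge4^mm^{m/2}$ be even and let $W\in\mathbb B^{m\times n}$ be uniformly random. With probability tending to $1$ as $m\to\infty$, the ranks of all $2^m$ regions satisfy the lower bound in (1).*

*Proof.* By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every vector of $\mathbb B^m$ occurs at least $2^{m-1}m^{m/2}$ times as a column of $W$. Assume this, and let $P(A,b)$ be the relaxation of any region. The columns of $A$ have the same property.

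Order the rows so that $b_1\equiv b_2\pmod2$, and put the two rows (4) of $P(A^*,b^*)$ first. All entries of $b^*$ have the parity of $n_0$, and so do all entries of $A^*x$ at integer points satisfying (4). Lowering some of the last $m-2$ entries of $b^*$ by one therefore creates no integer point, and cannot decrease the rank. Do this so as to obtain $\hat b$ for which all entries of $b-\hat b$ have the same parity.

Reserve inputs carrying the columns of $A^*$. It suffices to fix the other inputs so that they contribute exactly $b-\hat b$ to $Ax$, since the resulting face is $P(A^*,\hat b)$. First set half of the remaining copies of each column to $1$, rounding down. As $b=\frac12A\mathbf 1+O(1)$, the error has entries $O(m^{2+m/2})$, all of the same parity. Such a vector is an integer combination of the columns $\mathbf 1$ and $\mathbf 1-2e_j$ with coefficients $O(m^{3+m/2})$. For large $m$ there are enough copies at $0$ and at $1$ to make this correction. □

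## 5 Upper bound

Throughout, $\Delta\ge1$ is an integer bounding the absolute values of the subdeterminants of the matrix under consideration.

**Theorem 2.** *Let $A\in\mathbb Z^{m\times n}$ have at most $p$ distinct columns, let $b\in\mathbb Z^m$, and put $d=2p+m$. Then*
$$\operatorname{rk}P(A,b)=O\big(d^7\Delta\log^2(2d\Delta)\big),$$
*with an absolute implied constant.*

For a layer, $p\le2^m$ and $\Delta\le m^{m/2}$, which gives the upper bound in (1). More generally, for integer weights of absolute value at most $\omega$, the rank is bounded in terms of $m$ and $\omega$ alone.

### 5.1 Merged systems

We first need an auxiliary estimate for systems in $d$ variables. The bounds of [7,8] are exponential in $d$, which is too weak when $d$ is about $2^m$. The next lemma is the proximity argument of [8].

**Lemma 2.** *Let $M$ be an integer matrix with $d$ columns, $u\in\mathbb R^d$ and $z\in\mathbb Z^d$. There is $\tilde z\in\mathbb Z^d$ such that, for every row $i$, the value $M_i\tilde z$ lies between $M_iz$ and $M_iu$, and $|M_i(\tilde z-u)|\le d\Delta$.*

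*Proof.* Let $\hat M$ be a maximal set of independent columns of $M$, and write $M(u-z)=\hat M\xi$. Consider the vectors $g$ such that each $\hat M_ig$ is zero or has the sign of $\hat M_i\xi$. They form a pointed cone. Its extreme rays are spanned by integer cofactor vectors, which satisfy $\|\hat Mg\|_\infty\le\Delta$. Write $\xi=\sum_l\mu_lg_l$ with at most $d$ such vectors and $\mu_l\ge0$. Then take $\tilde z=z+\sum_l\lfloor\mu_l\rfloor g_l$, padding each $g_l$ with zeros. □

**Lemma 3.** *Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. If $y$ is at distance at least $1$ from $\mathbb Z^d$, then some $g\in\mathbb Z^d$ has $\|g\|_*\le4d$ and $\operatorname{dist}(g^\top y,\mathbb Z)\ge\frac15$.*

*Proof.* Multiply the norm by $2\sqrt d$, and let $\rho$ denote Gaussian mass, with weight $e^{-\pi\|\cdot\|^2}$. By Banaszczyk's tail bound [3, Lemma 1.5], the points of norm at least $2\sqrt d$ in any coset of a $d$-dimensional lattice $\Lambda$ have mass less than $\rho(\Lambda)/100$. For $\Lambda=\mathbb Z^d$, Poisson summation gives
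$$\frac1{100}>\frac{\rho(y+\Lambda)}{\rho(\Lambda)}=\sum_{g\in\Lambda^*}\frac{\rho(g)}{\rho(\Lambda^*)}\cos(2\pi g^\top y).$$
Apply the tail bound to $\Lambda^*$. Since $\cos(2\pi/5)>0.3$, some $g$ of dual norm less than $2\sqrt d$ has $\operatorname{dist}(g^\top y,\mathbb Z)\ge\frac15$. Undoing the scaling gives the claim. □

**Lemma 4.** *Let $Q=\{u\in\mathbb R^d:Mu\le\beta\}$ with $M$ and $\beta$ integral.*

*(i) If $Q_I=\emptyset$, then $\operatorname{rk}Q=O(d^3\log(2d\Delta))$.*

*(ii) In all cases, $\operatorname{rk}Q=O(d^7\Delta\log^2(2d\Delta))$.*

*Proof.* (i) We may assume that $Q\ne\emptyset$ and that the system is minimal without integer solutions. The open set $D=\{u:Mu<\beta+\mathbf 1\}$ has no integer point.

Fix $u\in D$ and a row $i$, and apply Lemma 2 to an integer solution $z$ of the other rows. The point $\tilde z$ also satisfies those rows, so $M_i\tilde z\ge\beta_i+1$. Hence
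$$0<\beta_i+1-M_iu\le d\Delta\qquad(u\in D). \tag{5}$$
After a unimodular change of variables and projection along $\ker M$, which preserve (5), we may assume that $D$ is bounded.

The set $D$ has a self-concordant barrier $\varphi$ with parameter $\nu=O(d)$ [16, Theorem 2.5.1]. Write $\|\cdot\|_y$ for its Hessian norm at $y\in D$. We use three standard properties [15, Chapter 4; 16, Chapter 2].

- **(B1)** If $\|u-y\|_y<1$, then $u\in D$.
- **(B2)** For $u\in D$, $\varphi(u)\ge\varphi(y)+\nabla\varphi(y)^\top(u-y)+\tau-\ln(1+\tau)$, where $\tau=\|u-y\|_y$.
- **(B3)** For $u'\in D$ and $0\le\theta<1$, $\varphi(y+\theta(u'-y))\le\varphi(y)-\nu\ln(1-\theta)$.

Let $\theta=1-1/(2d\Delta)$, $u\in Q$ and $y\in D$. By (5), the point $u'=y+(u-y)/\theta$ lies in $D$. So (B3) lets us normalize $\varphi$ so that $\varphi\le0$ on $Q$ and $\varphi\ge-H$ on $D$, with $H=\nu\ln(2d\Delta)$.

Put $T=160d^2$ and $\Psi(c)=\max_{u\in D}\,(c^\top u-T\varphi(u))$. We prove by induction on $k$ that
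$$c^\top u\le\Psi(c)-k/10\qquad\text{for all }c\in\mathbb Z^d,\ u\in Q^{(k)}. \tag{6}$$
This is clear for $k=0$. For the step, fix $c$ and let $y$ attain $\Psi(c)$, so that $c=T\nabla\varphi(y)$. By (B1), Lemma 3 applies to $y$ and $\|\cdot\|_y$, and gives a vector $g$. By (B2),
$$\Psi(c\pm g)-\Psi(c)\mp g^\top y\ \le\ \max_{\tau\ge0}\big(4d\tau-T(\tau-\ln(1+\tau))\big)\ \le\ \frac{16d^2}{T}=\frac1{10}.$$

Let $a=\Psi(c)-k/10$. If its fractional part is at least $\frac1{10}$, the cut $c^\top u\le\lfloor a\rfloor$ proves (6) for $k+1$. Otherwise add the cuts for $c+g$ and $c-g$. Since $\operatorname{dist}(g^\top y,\mathbb Z)\ge\frac15$, on $Q^{(k+1)}$ we get
$$2c^\top u\le\lfloor a+g^\top y+\tfrac1{10}\rfloor+\lfloor a-g^\top y+\tfrac1{10}\rfloor=2\lfloor a\rfloor-1.$$
This proves (6). Taking $c=0$ shows that $Q^{(k)}=\emptyset$ for $k>10TH$.

(ii) Assume $Q_I\ne\emptyset$. By [8] (see also [18, Theorem 17.4]), $Q_I$ is described by inequalities whose normals $c\in\mathbb Z^d$ satisfy $\|c\|_\infty\le d^{2d}\Delta^d$. Fix such a $c\neq0$ and a maximizer $v$ of $c$ over $Q$. By duality, $c^\top=\sum_{i\in I}\mu_iM_i$ with $\mu\ge0$, where $I$ indexes independent rows tight at $v$. Cramer's rule gives $\mu_i\le\|c\|_1\Delta$.

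Consider the objectives $\sum_i\lfloor\mu_i/2^j\rfloor M_i$ for decreasing $j\ge0$, starting with the zero objective, followed by $c$. There are $O(d\log(2d\Delta))$ of them. Consecutive ones $c_-,c_+$ satisfy $c_+^\top=\eta c_-^\top+\sum_{i\in I}\varepsilon_iM_i$ with $\eta\in\{1,2\}$ and $\varepsilon_i\in[0,1]$.

Suppose that $c_-$ has the same maximum on $Q^{(k)}$ as on $Q_I$. Lemma 2, with $u=v$, gives an integer maximizer $z$ of $c_-$ whose slacks on $I$ are at most $d\Delta$. Hence $c_+^\top u\le c_+^\top z+d^2\Delta$ on $Q^{(k)}$.

Let $\gamma$ be an integer above the integer maximum of $c_+$. The polyhedron $Q\cap\{c_+^\top u\ge\gamma\}$ has no integer point, and its subdeterminants are at most $d\|c\|_1\Delta^2$. By (i), (F2) and (F3), a valid bound $c_+^\top u\le\gamma$ drops by one within $O(d^4\log(2d\Delta))$ rounds. This is needed at most $d^2\Delta$ times per objective, which proves (ii). □

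### 5.2 Rounding a sorted objective

Let $K\ge4$ be a power of two. Call a real number *near-integral* if it is within $1/K$ of an integer. The first lemma shows that a sorted sequence can be rounded accurately once a few regularly spaced entries are near-integral. The second shows that suitable multiples exist at almost every scale.

**Lemma 5.** *Let $0\le a_1\le\dots\le a_k$ with $k\le K$, and let $\ell$ be a positive integer. Suppose that $a_i$ is near-integral whenever $\ell$ divides $i$. Then there are integers $0\le\tilde a_1\le\dots\le\tilde a_k$ such that*
$$\Big|\sum_i(\tilde a_i-a_i)x_i\Big|\le\ell+1\qquad\text{whenever }1\ge x_1\ge\dots\ge x_k\ge0.$$

*Proof.* Round each near-integral entry to the nearest integer. This keeps the order and changes each partial sum by at most $1$. The other entries form runs, one for each open interval between consecutive integers. Each run has fewer than $\ell$ entries.

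Treat the runs from left to right. In each, round an initial segment down and the rest up, so that the error accumulated over the runs returns to $[0,1)$. If that error was $e$ and the fractional parts of the run sum to $\phi$, this means rounding $\lceil\phi-e\rceil$ entries up. All partial sums of $\tilde a-a$ are then at most $\ell+1$ in absolute value. Summation by parts concludes. □

**Lemma 6.** *Let $\alpha\in\mathbb R^D$. For all but at most $D\log_2K$ integers $j$, some $\tau\in[3^j,3^{j+1}]$ makes every entry of $\tau\alpha$ near-integral.*

*Proof.* Take $k$ exceptional integers $j$, and form the $2^k$ subset sums $\xi$ of the numbers $2\cdot3^j$. If $j$ is the largest index at which two subsets differ, the absolute difference of their sums lies in $[3^j,3^{j+1}]$. So the points $\xi\alpha$ fall into distinct cells when $\mathbb R^D/\mathbb Z^D$ is cut into cubes of side $1/K$. Hence $2^k\le K^D$. □

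### 5.3 Removing the dependence on the number of inputs

*Proof of Theorem 2.* Write $P=P(A,b)$, and let $K$ be the power of two with $4d\Delta\le K<8d\Delta$.

Let $\Gamma$ be a face of the cube whose free variables are split into at most $d$ groups, each with equal columns. The group sums satisfy a merged system, made of the $m$ rows and of bounds. Its subdeterminants are at most $\Delta$, and each of its integer solutions comes from an integer point of $P\cap\Gamma$. By (F1), (F2) and Lemma 4, there is $k_0=O(d^7\Delta\log^2(2d\Delta))$ with the following property.

> **(M)** Every inequality in the group sums that is valid for the integer points of $P\cap\Gamma$ holds on $P^{(k_0)}\cap\Gamma$.

This settles the case $P_I=\emptyset$. Otherwise, fix an objective $c$. We show that its minimum over the closures reaches its integer minimum within the stated number of rounds.

**Step 1: windows and forms.** Let $v$ be a vertex of $P$ minimizing $c$. Complement variables so that no coordinate of $v$ equals $1$. At most $m$ coordinates are fractional. The set $Z$ of zero coordinates splits into at most $2p$ *classes* of equal columns. By duality, $c^\top x$ equals a constant plus
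$$\sum_{j:\,s_j(v)=0}\lambda_js_j+\sum_{i\in Z}a_ix_i,\qquad\lambda,a\ge0. \tag{7}$$
Merge each class, keep the fractional coordinates separate, and apply Lemma 2 with $u$ the image of $v$. This gives the following.

> **(P)** For each integer $z\in P$ there is an integer $\tilde z\in P$ with $\tilde z\le z$ on $Z$, at most $K$ ones in each class, and $s_j(\tilde z)\le\min\{s_j(z),K\}$ for each row tight at $v$.

Sort each class by nondecreasing $a_i$. Its first $K$ variables, or all of them if there are fewer, form its *window*. The rest form its *tail*. Lower the coefficients in each tail to the last coefficient of the window.

This does not increase (7) on $P$, and it keeps the integer minimum unchanged. Indeed, by (P) the new objective has a minimizer with at most $K$ ones per class. These ones can be moved into the windows, where the two objectives agree.

Let $V$ be the union of the windows, so $|V|\le dK$. Let $\sigma_1,\dots,\sigma_q$, with $q\le d$, list the slacks that vanish at $v$ and the sums over the nonempty tails. A *form* is an expression
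$$f=\sum_{l\in[q]}\lambda_l\sigma_l+\sum_{i\in V}a_ix_i,\qquad\lambda,a\ge0.$$
Its *support* is $\{l:\lambda_l>0\}$, and its *order* is the size of its support. Let $\gamma(f)$ be its minimum over the integer points of $P$. Call $f$ *settled* on a set if $f\ge\gamma(f)$ holds there. It suffices to settle all forms, and we do so by increasing order.

> **Claim.** There is $k_1=O(d^2K\log^2(dK))$ with the following property. If $k\ge k_0$ and all forms of order less than $h$ are settled on $P^{(k)}$, then all forms of order $h$ are settled on $P^{(k+k_1)}$.

Applying the claim for $h=0,\dots,q$ takes $k_0+(q+1)k_1$ rounds in total, which proves the theorem. Steps 2 to 5 prove the claim.

**Step 2: reductions.** Put $N=q+|V|\le2dK$. The inequalities $f\ge\gamma(f)$ describe the polyhedron
$$\operatorname{conv}\{(\sigma(z),z_V):z\in P\cap\mathbb Z^n\}+\mathbb R^N_+.$$
By (P), its vertices lie in $\{0,\dots,K\}^N$. Its facets therefore have nonnegative integer coefficients at most $N!K^N<3^L$, for an integer $L=O(dK\log(dK))$. Each inequality $f\ge\gamma(f)$ follows from a nonnegative combination of facets whose supports lie in that of $f$. So it suffices to treat one form $f$ of order $h$ with integer coefficients less than $3^L$.

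Permutations within the windows preserve $P$, its closures and the $\sigma_l$. Call the images of a form under these permutations its *copies*. We will settle all copies of $f$ together, so we may assume that the coefficients of $f$ are nondecreasing along each window.

Call $x\in P$ *reduced* if it is nonincreasing along each window and $\sigma_l(x)\le K$ on the support of $f$. By (P) and sorting, any form with nondecreasing window coefficients has a reduced integer minimizer.

We need one more observation. Let $g$ be a form with the same support as $f$, and let $x\in P^{(k)}$. Then
$$g(x)<\gamma(g)\quad\Longrightarrow\quad\sigma_l(x)<K\ \text{ for all $l$ in the support}. \tag{8}$$
Indeed, if $\lambda_l$ is the coefficient of $\sigma_l$ in $g$, then $g-\lambda_l\sigma_l$ has smaller order and is settled. By (P), its integer minimum is at least $\gamma(g)-\lambda_lK$. Hence $\lambda_l\sigma_l(x)<\lambda_lK$.

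**Step 3: approximating $f$ at every scale.** For $\ell\in\{1,2,4,\dots,K\}$, let $\alpha^\ell$ list the coefficients $\lambda_l$ of $f$ and its coefficients in positions $\ell,2\ell,\dots$ of each window. This list has at most $2dK/\ell$ entries.

For $-L\le j\le-1$, let $\ell_j$ be the least such $\ell$ for which some $\tau_j\in[3^j,3^{j+1}]$ makes all of $\tau_j\alpha^\ell$ near-integral. If there is none, put $\ell_j=2K$ and $\tau_j=3^j$. By Lemma 6, at most $(2dK/\ell)\log_2K$ indices have $\ell_j=2\ell$. Therefore
$$\sum_j\ell_j\le L+4dK\log_2K\,(1+\log_2K). \tag{9}$$

Round $\tau_jf$ to a form $f_j$ with integer coefficients as follows. If $\ell_j\le K$, round each $\tau_j\lambda_l$ to the nearest integer and apply Lemma 5 in each window. If $\ell_j=2K$, round all coefficients down. In both cases $f_j$ has nondecreasing window coefficients, its support lies in that of $f$, and
$$|f_j-\tau_jf|\le\varepsilon_j\quad\text{on reduced points}, \tag{10}$$
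with $\varepsilon_j=3d\ell_j$.

Complete the sequence at both ends with
$$(f_{-L-1},\tau_{-L-1},\varepsilon_{-L-1})=(0,\,3^{-L},\,2dK),\qquad(f_0,\tau_0,\varepsilon_0)=(f,\,1,\,0).$$
Then (10) holds throughout, and $\tau_{j+1}\le9\tau_j$. By (9), $\sum_j\varepsilon_j=O(d^2K\log^2(dK))$. Evaluating (10) at reduced integer minimizers gives
$$|\gamma(f_j)-\tau_j\gamma(f)|\le\varepsilon_j. \tag{11}$$

**Step 4: a chain of inequalities.** Let $G_j=18\varepsilon_j+2\varepsilon_{j+1}$ for $-L-1\le j\le-1$. Suppose that all copies of $f_j$ are at least $\gamma(f_j)$ at a point $x\in P^{(k)}$. We show that all copies of $f_{j+1}$ are at least $\gamma(f_{j+1})-G_j$ at $x$.

If $f_{j+1}$ has order less than $h$, its copies are already settled. Otherwise, sort $x$ in nonincreasing order along each window. The sorted point $x'$ lies in $P^{(k)}$ and satisfies $f_j(x')\ge\gamma(f_j)$. Moreover, $f_{j+1}(x')$ is the least value of a copy of $f_{j+1}$ at $x$. If this value is below $\gamma(f_{j+1})$, then $x'$ is reduced by (8). Now (10) and (11) give $f(x')\ge\gamma(f)-2\varepsilon_j/\tau_j$, and hence
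$$f_{j+1}(x')\ge\tau_{j+1}\gamma(f)-18\varepsilon_j-\varepsilon_{j+1}\ge\gamma(f_{j+1})-G_j.$$

Let $\mathcal I_0$ be the trivial system $0\ge0$. For each $j$ in increasing order, and for $i=G_j-1,\dots,0$, append the system stating that all copies of $f_{j+1}$ are at least $\gamma(f_{j+1})-i$. This gives systems $\mathcal I_0,\dots,\mathcal I_S$ with
$$S=\sum_jG_j=O(d^2K\log^2(dK)).$$
They are integral and valid for $P_I$, and $\mathcal I_S$ settles $f$. A point of $P^{(k)}$ that satisfies $\mathcal I_{s-1}$ violates each inequality of $\mathcal I_s$ by at most $1$.

**Step 5: deriving the chain.** Let $\Gamma$ be a face of the cube obtained by fixing all but $\delta$ of the variables in $V$, and no others. We prove by induction on $s+\delta$ that
$$\mathcal I_s\ \text{ holds on }\ P^{(k+2(s+\delta))}\cap\Gamma. \tag{12}$$
The case $s=0$ is trivial. The case $\delta=0$ follows from (M), taking as groups the tails and the individual fractional coordinates of $v$.

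Let $s,\delta\ge1$ and $R=P^{(k+2(s+\delta-1))}\cap\Gamma$. Write an inequality of $\mathcal I_s$ as $g\ge0$. By induction $\mathcal I_{s-1}$ holds on $R$, so $g\ge-1$ on $R$.

Choose a window variable $x_i$ that is free in $\Gamma$. By induction again, $g\ge0$ on $R\cap\{x_i=0\}$ and on $R\cap\{x_i=1\}$. So the face $R\cap\{g=-1\}$ lies in $\{0<x_i<1\}$, and its closure is empty. By (F3), $g\ge0$ on $R^{(2)}$, and (F1) gives (12).

Taking $s=S$ and $\delta=|V|$ proves the claim with $k_1=2(S+|V|)$. □

Propositions 1 to 3 and Theorem 2 together prove Theorem 1.

## 6 Conclusion

The parity cut of a neuron pair also convexifies the regions of three neurons, and one round of rounding stops being enough at four. For $m$ neurons the number of rounds stays bounded as the number of inputs grows, and its worst case is $m^{m/2}$ up to a factor $2^{O(m)}$. These results concern the regions of one layer, not the formulation of a whole network. The lower bound needs very many inputs, as it must in view of the $O(n^2)$ bound of [9]. We have not determined $r(4)$ or the exponential factor in (1). The corresponding question for split cuts also remains open.
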